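# An analogue of Fenchel's theorem for Sonnevend's curvature of the central path

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the total Sonnevend curvature of the central path of a linear optimization (LO) problem can be. If the dual feasible set is an $m$-dimensional polytope and the dual optimal solution is unique, we show that the curvature is at least an explicit elliptic integral $\tau_m=\log(16m)+o(1)$. A simplex attains this value.

Two further sharp inequalities follow, with $\tau_1=3.118\ldots$. For every $m$-dimensional polytope, the supremum of the curvature over all objectives is at least $m\tau_1$, with equality only for parallelotopes. For every $m\times n$ matrix whose columns are nonzero and each lie in the span of the others, the supremum over all right-hand sides and objectives is at least $n\tau_1/2$, and equality forces $n=2m$. Thus the linear lower bound that Mut and Terlaky obtained from a special construction holds for all such matrices.

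## 1 Introduction

We begin by fixing notation. Let $A$ be an $m\times n$ matrix of rank $m$ with columns $a_1,\dots,a_n$. Vectors $b\in\mathbb R^m$ and $c\in\mathbb R^n$ determine the primal and dual LO problems

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.\tag{1}$$

We always assume that both are strictly feasible. The central path $(x(\mu),y(\mu),s(\mu))$, $\mu>0$, is then the unique solution of

$$Ax=b,\qquad A^Ty+s=c,\qquad xs=\mu e,\qquad x,s>0.\tag{2}$$

Products and quotients of vectors are componentwise. We write $e$ for the all-one vector, $e_i$ for a unit vector, and $e_J$ for the indicator vector of $J\subseteq\{1,\dots,n\}$. The total *Sonnevend curvature*, due to Sonnevend, Stoer and Zhao [10], is

$$K(A,b,c)=\int_0^\infty\frac{\kappa(\mu)}{\mu}\,d\mu,\qquad \kappa(\mu)=\|\mu\dot x\dot s\|^{1/2}.$$

Our starting point is a result of Mut and Terlaky [8]. Using a construction of Deza et al. [4], they erect a pyramid over the dual polytope and show that, for a suitable objective, the curvature grows by at least $\frac{\sqrt{19}}{40}\log2\approx0.076$. They deduce that upper bounds need only be proved for $n=2m$, and that some problems have curvature $\Omega(n)$. This raises the question of whether the gain has anything to do with pyramids. Is there an amount of curvature that no central path of a polytope can avoid?

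We answer this question with the best possible constants. Put $\tau_0=0$ and, for $k\ge1$,

$$\tau_k=\Big(\frac{k}{k+1}\Big)^{1/4}\int_{-\pi/2}^{\pi/2}\frac{d\varphi}{\sqrt{1-\frac{k}{k+1}\sin^2\varphi}}.\tag{3}$$

The sequence is strictly increasing and $\tau_1=3.118\ldots$. The classical expansion of the complete elliptic integral gives $\tau_k=\log(16k)+o(1)$.

Let $B$ index the slacks that vanish on the dual optimal set, and let $F$ index those that are unbounded on the dual feasible set. Our main result is

$$K(A,b,c)\ge\tau_{|B\triangle F|},$$

where $\triangle$ denotes symmetric difference. It has the following consequences.

- If the dual feasible set is a polytope with a unique optimal point, then $K\ge\tau_m$. The extremal problem is a simplex whose objective is constant on the facet opposite the optimal vertex.
- The supremum of $K$ over $b$ is at least $\tau_1$ larger for a polytope than for any of its facets. Hence it is at least $m\tau_1$, and only parallelotopes attain this value.
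- If every column of $A$ is nonzero and lies in the span of the others, the supremum of $K$ over $b$ and $c$ is at least $n\tau_1/2$. We determine the extremal matrices, all of which have $n=2m$.

Much more is now known about the worst case than in [8]. Allamigeon et al. [1, 3] constructed problems on which path-following methods take exponentially many steps, and [2] gives a method with a singly exponential upper bound. Those lower bounds, like the ones in [8, 10], concern specially designed data. To our knowledge, lower bounds on Sonnevend's curvature that hold for all polytopes or all matrices have not been considered.

The model for such a bound is Fenchel's theorem [5], which says that a closed space curve has total curvature at least $2\pi$. As in its proof, we express the curvature as the length of a curve on a sphere and then solve a shortest path problem.

Section 2 derives this length formula and collects the background we need. Section 3 proves the inequalities and determines their extremal cases. Section 4 contains some final remarks.

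## 2 The Sonnevend curvature of the central path

The curvature is finite by a theorem of Monteiro and Tsuchiya [7]. Lower bounds for it translate into iteration bounds through the following result, which we quote from [8, Theorem 2.1].

**Theorem 2.1.** [11] *The predictor-corrector method given as Algorithm 2.1 in [11] needs at least $C\int_{\mu_0}^{\mu_1}\kappa(\mu)\mu^{-1}d\mu-1$ iterations to reduce the barrier parameter from $\mu_1$ to $\mu_0$. The constant $C>0$ depends only on the neighborhood used.*

From now on we use the parameter $t=\log\mu$, and a prime denotes $d/dt$. Thus $K=\int_{\mathbb R}\kappa\,dt$. Let

$$L=\operatorname{range}(A^T),\qquad S=\operatorname{diag}(s),\qquad u=s'/s,\qquad \xi=e-2u.$$

The set $F$ is the largest support of a nonnegative vector of $L$, so we also write it as $F(L)$.

The first two statements below are implicit in the differential equation for projection matrices studied in [10, 12]. We give a direct proof.

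**Proposition 2.2.** *Every central path has the following properties.*

1. *The vector $u$ is the orthogonal projection of $e$ onto $S^{-1}L$, and $\|\xi\|^2=n$.*
2. *We have $\|u'\|=\|u-u^2\|=\kappa^2$. If $\xi$ is not constant, then it never meets $\{\pm1\}^n$, and*
$$\kappa=\frac{\|\xi'\|}{\|e-\xi^2\|^{1/2}}>0.\tag{4}$$
3. *We have $u\to e_B$ as $t\to-\infty$, and $u\to e_F$ as $t\to\infty$.*

*Proof.* 1. Put $V=S^{-1}L$. By (2), $u\in V$ and $x'/x=e-u\in V^\perp$. Hence $u^T(e-u)=0$, which is equivalent to $\|\xi\|^2=n$.

2\. Let $w=u-u^2=\mu\dot x\dot s$. Then

$$\frac{s''-s'}{s}=u'-w\in V,\qquad \frac{x''-x'}{x}=-u'-w\in V^\perp.$$

These vectors are orthogonal, so $\|u'\|=\|w\|$. Since $\|w'\|=\|\xi u'\|\le\sqrt n\|w\|$, Gronwall's inequality shows that $w$ vanishes everywhere or nowhere. Formula (4) follows from $e-\xi^2=4w$.

3\. Each $s_i$ is a positive semialgebraic function of $\mu$. At either end of the path, $u_i$ therefore tends to the leading exponent of a Puiseux expansion of $s_i$.

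As $\mu\to0$, the path converges to a strictly complementary pair [9]. The exponent is thus $1$ on $B$ and $0$ elsewhere.

Let $\omega_i$ be the exponent as $\mu\to\infty$. For $i\notin F$ the slack is bounded, so $\omega_i\le0$. Choose $h\in L$, $h\ge0$, with support $F$. Since $h^Tx$ is constant, $x_i=\mu/s_i$ is bounded for $i\in F$, so $\omega_i\ge1$. By part 1 we have $\sum_i\omega_i(1-\omega_i)=0$. Every term is nonpositive, so $\omega=e_F$. □

Thus $K$ is the length of $\xi$ in a fixed conformal metric, and $\xi$ joins two vertices of the cube $[-1,1]^n$.

**Definition 2.3.** *As in [8], let $\Lambda(m,n,A)=\sup_{b,c}K(A,b,c)$. For a polytope $\mathcal P=\{y:A^Ty\le c\}$, let $\lambda(\mathcal P)=\sup_bK(A,b,c)$.*

The inequalities describing $\mathcal P$ are part of the data and may be redundant. In such a description we discard zero columns, which do not affect $\kappa$. A facet is described, within its affine hull, by the inequalities that are not identically tight on it.

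It is convenient to work with subspaces. For a subspace $V\subseteq\mathbb R^n$, the conditions $s\in e+V$, $x\in e+V^\perp$, $xs=\mu e$, $x,s>0$ define a central path. Denote its quantities by $u_V$, $\xi_V$, $\kappa_V$ and $K(V)$. By the implicit function theorem, $u_V(t)$ is jointly continuous in $(V,t)$.

**Proposition 2.4.** *Let $\Lambda(L)=\sup_DK(DL)$, where $D$ ranges over the positive diagonal matrices.*

1. *Along any central path, $u(t_0+t)=u_V(t)$ with $V=S(t_0)^{-1}L$. Moreover, $\Lambda(m,n,A)=\Lambda(L)$.*
2. *We have $\Lambda(L^\perp)=\Lambda(L)$, and $F(L^\perp)$ is the complement of $F(L)$.*
3. *For subspaces on disjoint sets of coordinates, $\Lambda(L_1\oplus L_2)=\Lambda(L_1)+\Lambda(L_2)$.*

*Proof.* 1. Divide $x$ and $s$ by their values at $t_0$. For the second claim, note that every $s>0$ is the central slack at $\mu=1$ for $c=s$ and $b=As^{-1}$.

2\. Exchanging $x$ and $s$ gives $u_{V^\perp}=e-u_V$. Now apply Proposition 2.2.

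3\. Here $\kappa^4=\kappa_1^4+\kappa_2^4$, so $\max(\kappa_1,\kappa_2)\le\kappa\le\kappa_1+\kappa_2$. By part 1, the two paths can be shifted independently in $t$. Moving them far apart makes the total curvature approach the sum of the two curvatures. □

## 3 Main results

Fix two vertices $v^-,v^+\in\{\pm1\}^n$ that differ on a set $J$ of $k\ge1$ coordinates. Changing signs of coordinates preserves the metric in (4), so we may assume that $v^+=e$. The segment from $v^-$ to $v^+$ consists of the points

$$v(p)=pe_J+(e-e_J),\qquad -1\le p\le1.$$

For $\xi\in\mathbb R^n$, let $v(p)$ be the nearest point of this segment, and put

$$\delta=\xi-v(p),\qquad r=\|\delta\|,\qquad \alpha=1-p^2,\qquad \beta=r^2+2r,$$

$$Q=\|e-\xi^2\|^2,\qquad R=k\alpha^2+\beta^2.$$

We first reduce the shortest path problem to the two variables $p$ and $r$.

**Proposition 3.1.**

1. *We have $Q\le R$. If $|p|<1$ and $r>0$, equality requires $\delta=re_l$ for some $l\notin J$.*
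2. *Along a smooth curve $\xi(t)$, the functions $p$ and $r$ are locally Lipschitz, and $kp'^2+r'^2\le\|\xi'\|^2$ almost everywhere.*

*Proof.* 1. Expand $Q$ in powers of $\delta$. The linear term is $-4p\alpha\sum_{i\in J}\delta_i$. It vanishes, because the sum is zero when $|p|<1$ and $\alpha=0$ otherwise. Hence

$$Q=k\alpha^2+\sum_{i\in J}\big((6p^2-2)\delta_i^2+4p\delta_i^3+\delta_i^4\big)+\sum_{i\notin J}\big(4\delta_i^2+4\delta_i^3+\delta_i^4\big).$$

The quadratic, cubic and quartic parts are at most $4r^2$, $4r^3$ and $r^4$, and these three bounds add up to $\beta^2$. If $|p|<1$, equality in the quadratic part forces $\delta_i=0$ on $J$. Equality in the cubic part then forces $\delta=re_l$.

2\. Projection onto a segment is Lipschitz, and $|r'|\le\|\delta'\|$ almost everywhere. Where $|p|<1$, the decomposition $\xi'=p'e_J+\delta'$ is orthogonal. On the set where $|p|=1$, we have $p'=0$ almost everywhere. □

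We solve the planar problem by the usual method of calibration, that is, by finding a function that changes no faster than length. Define

$$z=\frac{p}{R^{1/4}},\qquad \gamma=\frac{k+2}{\sqrt{k(k+1)}},\qquad \Psi(\xi)=\int_0^{z}\frac{d\zeta}{\sqrt{\zeta^4+\gamma\zeta^2+1/k}}.$$

The function $R$ vanishes only at $v^\pm$, where we set $z=\pm\infty$.

**Lemma 3.2.** *The function $\Psi$ is continuous on $\mathbb R^n$, and $\Psi(v^\pm)=\pm\tau_k/2$. Along every central path, whatever its endpoints,*

$$\Big|\frac{d}{dt}\Psi(\xi(t))\Big|\le\kappa\quad\text{almost everywhere.}\tag{5}$$

*If $\xi$ is not constant, then at almost every $t$ where equality holds and $z\ne0$, we have $Q=R$ and $\beta=k\alpha$.*

*Proof.* Continuity holds because $z\to\pm\infty$ as $\xi\to v^\pm$. With $\rho=(k(k+1))^{-1/2}$, the quartic factors as $(\zeta^2+\rho)(\zeta^2+(k+1)\rho)$. The substitution $\zeta=\sqrt\rho\tan\varphi$ turns the integral over $\mathbb R$ into (3), which gives the values at $v^\pm$.

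Assume that $\xi$ is not constant, so that $R\ge Q>0$. The partial derivatives of $z$ are

$$z_p=R^{-1/4}\Big(1+\frac{k\alpha p^2}{R}\Big),\qquad z_r=-R^{-1/4}\,\frac{p\beta(1+r)}{R}.$$

Using $p^2=1-\alpha$ and $(1+r)^2=1+\beta$, we obtain

$$\begin{aligned}
R^{1/2}\Big(\frac{z_p^2}{k}+z_r^2\Big)&=\frac1k+\frac{2\alpha p^2}{R}+\frac{p^2(R+\beta^3-k\alpha^3)}{R^2}\\
&=\frac1k+\frac{p^4}{R}+\frac{p^2(3\alpha R+\beta^3-k\alpha^3)}{R^2}\\
&=\frac1k+z^4+Hz^2,
\end{aligned}\tag{6}$$

where

$$H=\frac{2k\alpha^3+3\alpha\beta^2+\beta^3}{(k\alpha^2+\beta^2)^{3/2}}.$$

The function $H$ is homogeneous of degree zero in $(\alpha,\beta)$. At $\alpha=0$ it equals $1<\gamma$. At $\alpha=1$,

$$\frac{\partial H}{\partial\beta}=\frac{3\beta^2(k-\beta)}{(k+\beta^2)^{5/2}},$$

and the value at $\beta=k$ is $\gamma$. Hence $H\le\gamma$, with equality exactly when $\beta=k\alpha$.

By the Cauchy–Schwarz inequality and Proposition 3.1, $|z'|\le(z_p^2/k+z_r^2)^{1/2}\|\xi'\|$ almost everywhere. Together with (4) and (6), this yields

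$$\Big|\frac{d}{dt}\Psi(\xi)\Big|\le\kappa\,\Big(\frac QR\Big)^{1/4}\Big(\frac{z^4+Hz^2+1/k}{z^4+\gamma z^2+1/k}\Big)^{1/2}.$$

The last two factors are at most one, which proves (5) and the statement about equality. □

We can now prove the main inequality.

**Theorem 3.3.** *For every strictly feasible pair (1),*

$$K(A,b,c)\ge\tau_k,\qquad k=|B\triangle F|.$$

*Suppose that $F=\emptyset$ and $B\neq\emptyset$. Then equality holds if and only if the functions $u_i$, $i\in B$, coincide and exactly one other function $u_l$ is not identically zero.*

*Proof.* We may assume $k\ge1$. By Proposition 2.2, $\xi$ runs from $v^-=e-2e_B$ to $v^+=e-2e_F$. Integrating (5) proves the inequality.

Now let $F=\emptyset$, so that $v^+=e$ and $J=B$. If $K=\tau_k$, then $\frac d{dt}\Psi(\xi)=\kappa>0$ almost everywhere, and so $z$ vanishes only once. By Lemma 3.2 and continuity, $Q=R$ and $\beta=k\alpha$ for all $t$. Since $R>0$, it follows that $|p|<1$ and $r>0$. Proposition 3.1 gives $\xi=v(p)+re_l$ with $l\notin B$, and $l$ is independent of $t$ by continuity. This is the stated condition.

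Conversely, assume the condition, and let $p$ be the common value of the $\xi_i$, $i\in B$. Since $\|\xi\|^2=n$, the point $(p,\xi_l)$ lies on the ellipse $kp^2+\xi_l^2=k+1$. It moves with nonzero speed from $(-1,1)$ to $(1,1)$ and avoids $(\pm1,-1)$, so it traverses the upper arc once. On that arc,

$$\|d\xi\|^2=\frac{k(k+1)}{k+1-kp^2}\,dp^2,\qquad Q=k(k+1)(1-p^2)^2.$$

Integrating (4) with $p=\sin\varphi$ gives (3). □

**Corollary 3.4.** *Suppose that the dual feasible set is a polytope $\mathcal P\subset\mathbb R^m$ and that the dual optimal solution is unique. Then $K(A,b,c)\ge\tau_m$. Equality holds if and only if $m+1$ of the inequalities define a simplex $\Delta$ such that*

- *$b^Ty$ is maximized at a vertex of $\Delta$ and is constant on the opposite facet, and*
- *$\mathcal P$ and $\Delta$ have the same path $y(\mu)$, along which any remaining slacks are constant.*

*Proof.* We have $F=\emptyset$ and $|B|\ge m$, which gives the bound. If $\Delta$ exists, then by symmetry the $m$ facets through its optimal vertex have the same $u_i$. Theorem 3.3 then gives equality.

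Suppose now that $K=\tau_m$. Then $|B|=m$, and we may use the slacks indexed by $B$ as the coordinates $y$. Scale them so that the analytic center is $y=e$. By Theorem 3.3, $y(\mu)=\eta(\mu)e$, where $\eta$ runs from $0$ to $1$, and only one further slack $s_l$ varies. The equation $As^{-1}=b/\mu$ becomes

$$-\frac{e}{\eta}+\frac{a_l}{c_l-\eta\,a_l^Te}+g=\frac b\mu.\tag{7}$$

Here $c_l>0$ and $a_l^Te\ne0$. The constant vector $g$ collects the terms with constant slacks, so $g^Te=0$.

The functions $1/\eta$, $1/(c_l-\eta a_l^Te)$ and $1$ are linearly independent. Reading (7) modulo $b$ therefore shows that $e$, $a_l$ and $g$ are multiples of $b$. In particular $g=0$, and letting $\mu\to\infty$ shows that $a_l$ is a positive multiple of $e$. Thus $B\cup\{l\}$ defines the required simplex, and (7) is its central path equation. □

Next we show that the gain found in [8] for a pyramid over its base occurs for every polytope over each of its facets. Separating two parts of the path in the parameter $\mu$ is the idea of [4, 8]. Central paths that follow a chain of faces go back to Megiddo and Shub [6].

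**Corollary 3.5.** *For every $m$-dimensional polytope $\mathcal P$ and every facet $\mathcal G$ of $\mathcal P$,*

$$\lambda(\mathcal P)\ge\lambda(\mathcal G)+\tau_1.$$

*Consequently $\lambda(\mathcal P)\ge m\tau_1$, with equality if and only if $\mathcal P$ is a parallelotope described by $n=2m$ inequalities.*

*Proof.* Let $E$ index the inequalities that are identically tight on $\mathcal G$. Choose $y^0$ in the interior of $\mathcal P$ and $y^1$ in the relative interior of $\mathcal G$, with slacks $s^0$ and $s^1$. Put

$$s_\epsilon=(1-\epsilon)s^1+\epsilon s^0,\qquad b_\epsilon=As_\epsilon^{-1}.$$

The central path for $b_\epsilon$ passes through $s_\epsilon$ at $t=0$. Let $\kappa_\epsilon(t)$ be its curvature function.

As $\epsilon\to0$, the subspace $S_\epsilon^{-1}L$ converges to $\mathbb Re_E\oplus W$, where $W$ is the subspace associated by Proposition 2.4 with the central path of $\mathcal G$ at $y^1$. The first summand has $u\equiv e$ and contributes no curvature. Hence $\kappa_\epsilon(t)$ converges locally uniformly to the curvature function of that path in $\mathcal G$.

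On the other hand, $\epsilon b_\epsilon$ converges to $b^*=\sum_{i\in E}a_i/s_i^0$, an outer normal of $\mathcal G$. Since $\kappa$ is a continuous function of $b/\mu$, the functions $\kappa_\epsilon(t-\log\epsilon)$ converge locally uniformly to the curvature function for $b^*$.

Integrate $\kappa_\epsilon$ over $[-T,T]$ and its translate by $-\log\epsilon$. Let $\epsilon\to0$ and then $T\to\infty$, and take the supremum over $y^1$. This gives

$$\lambda(\mathcal P)\ge\lambda(\mathcal G)+K(A,b^*,c)\ge\lambda(\mathcal G)+\tau_{|E|}.\tag{8}$$

Induction on $m$, starting from a point, yields $\lambda(\mathcal P)\ge m\tau_1$.

Suppose that equality holds. By (8), every facet has $E=\{i\}$ and $K(A,b^*,c)=\tau_1$. By Theorem 3.3, only $s_i$ and one other slack $s_l$ vary along the path for $b^*$. Reading $As^{-1}=b^*/\mu$ modulo $a_i$ shows that $a_l$ is parallel to $a_i$. A nonzero tangent vector $h$ of the path is orthogonal to every column except these two.

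Choose $m$ facets with linearly independent normals. Their pairs $\{i,l\}$ are disjoint, and their vectors $h$ form a basis. A column outside these pairs would be orthogonal to this basis, hence zero. Therefore $n=2m$ and $\mathcal P$ is a parallelotope.

Conversely, a parallelotope is a product of $m$ intervals in suitable coordinates. Each interval has curvature $0$ or $\tau_1$ by Corollary 3.4, so $\lambda(\mathcal P)\le m\tau_1$ by Proposition 2.4. □

We turn to $\Lambda(m,n,A)$. For $E\subseteq\{1,\dots,n\}$, let $L|E$ be the projection of $L$ onto the coordinates in $E$. Let $L/E$ consist of the vectors of $L$ that vanish on $E$, restricted to the other coordinates.

**Lemma 3.6.** *For every $E$,*

$$\Lambda(L)\ge\Lambda(L|E)+\Lambda(L/E)+\tau_k,\qquad k=\big|F(L)\triangle\big(F(L|E)\cup F(L/E)\big)\big|.$$

*Proof.* Let $V$ be any positive diagonal scaling of $(L|E)\oplus(L/E)$. Multiplying the coordinates in $E$ by a factor tending to infinity shows that $V$ is a limit of scalings $V_j=D_jL$. By Proposition 2.4, it suffices to prove $\liminf_jK(V_j)\ge K(V)+\tau_k$.

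For $k=0$ this is Fatou's lemma. For $k\ge1$, take the function $\Psi$ belonging to $v^-=e-2e_{F(V)}$ and $v^+=e-2e_{F(L)}$. Each $\xi_{V_j}$ ends at $v^+$, so (5) gives

$$K(V_j)\ge\int_{-T}^T\kappa_{V_j}\,dt+\frac{\tau_k}{2}-\Psi(\xi_{V_j}(T)).$$

Let $j\to\infty$ and then $T\to\infty$. The claim follows because $\xi_V(T)\to v^-$. □

For example, suppose that $F(L)=\emptyset$, as it is when the dual feasible set is bounded. Let

$$\bar A=\begin{bmatrix}A&0\\ d^T&1\end{bmatrix},\qquad d\notin L,$$

with row space $\bar L$. For $E=\{n+1\}$ we have $\bar L|E=\mathbb R$ and $\bar L/E=L$. Also $F(\bar L)\ne E$, because $e_{n+1}\notin\bar L$. Hence

$$\Lambda(m+1,n+1,\bar A)\ge\Lambda(m,n,A)+\tau_1.$$

The construction in [8] is the case $d=-e$.

Call a column *trivial* if it is zero or lies outside the span of the other columns. For the $i$-th column this means $e_i\in L^\perp$ or $e_i\in L$. Then $s_i$ or $x_i$ is constant, and the column contributes nothing to $\kappa$.

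**Theorem 3.7.** *If $A$ has no trivial column, then*

$$\Lambda(m,n,A)\ge\frac{n\tau_1}{2}.$$

*Equality holds if and only if $n=2m$ and $A$ can be brought to the form $[\,I\ \ \Sigma\,]$ by row operations, column permutations and positive column scalings, where $\Sigma$ is diagonal with entries $\pm1$.*

*Proof.* We first treat lines. Say that a line has type $(n_+,n_-)$, with $n_+\ge n_-$, if it is spanned by a vector with $n_+$ positive entries, $n_-$ negative entries and no zero entry.

If $n_-=0$ and $n_+\ge2$, Lemma 3.6 applies with $k=1$ when $E$ contains all coordinates but one. If $n_-\ge1$, it applies with $k=n_+$ when $E$ indexes the positive entries. By induction, a line of type $(n_+,n_-)$ satisfies

$$\Lambda\ge\begin{cases}(n_+-1)\tau_1,&n_-=0,\\ (n_+-1)\tau_1+\tau_{n_+},&n_-\ge1.\end{cases}\tag{9}$$

We now prove the theorem by induction on $n$, the case $n=0$ being vacuous. The condition for equality says that $L$ is a direct sum of lines supported on disjoint pairs of coordinates. Both the hypothesis and the conclusion are preserved when $L$ is replaced by $L^\perp$, so we may assume that some index $i$ lies outside $F(L)$.

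Let $E$ index the columns parallel to $a_i$. Then $L|E$ is a line, of type $(n_+,n_-)$ say. Every nonnegative vector of $L$ vanishes at $i$, and hence on $E$. Thus $F(L/E)=F(L)$. In Lemma 3.6 we therefore have $k=n_+$ if $n_-=0$, and $k=0$ otherwise. In both cases (9) gives

$$\Lambda(L)\ge\Lambda(L/E)+(n_+-1)\tau_1+\tau_{n_+}\ge\Lambda(L/E)+\frac{|E|\tau_1}{2}.\tag{10}$$

The second inequality is strict unless $n_+=n_-=1$.

The subspace $L/E$ has no trivial coordinate. Indeed, $e_j\in L/E$ would imply $e_j\in L$, and $e_j\perp L/E$ would make $a_j$ parallel to $a_i$. The induction hypothesis and (10) now prove the inequality.

Suppose that equality holds. Then $L|E$ has type $(1,1)$, and by induction $L/E$ is a direct sum of lines on pairs. Let $\{f,f'\}$ be one of these pairs, so that $a_f$ and $a_{f'}$ are parallel modulo $a_i$.

Assume that $a_f$ and $a_{f'}$ are not parallel, and put $E'=E\cup\{f,f'\}$. The columns indexed by $E'$ span a plane, and $(L|E')/\{f\}$ is a line of type $(2,1)$. Two applications of Lemma 3.6, together with (9), give

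$$\Lambda(L)\ge\Lambda(L|E')+\Lambda(L/E')\ge\tau_1+\tau_2+\frac{(n-4)\tau_1}{2}>\frac{n\tau_1}{2},$$

a contradiction. Hence the columns form $n/2$ parallel pairs. Since $m=1+\dim(L/E)=n/2$, the directions of these pairs are independent, and $A$ has the stated form.

Conversely, the line spanned by $(1,-1)$ has $\Lambda=\tau_1$ by Corollary 3.4. By Proposition 2.4, so does its orthogonal complement, and a direct sum of $m$ such lines has $\Lambda=m\tau_1$. □

Finally, we consider iteration counts. For a polytope with a unique optimal point, Theorem 2.1 and Corollary 3.4 show that the method of [11] takes $\Omega(\log m)$ iterations once $\mu_1$ is large and $\mu_0$ is small. A separate argument gives the same order, without a sharp constant, for every method whose steps stay in the neighborhood

$$\mathcal N=\{(x,s)\text{ strictly feasible}:\|xs-\mu e\|\le\mu/2,\ \mu=x^Ts/n\}.$$

Let $\nu(s)$ be the norm of the projection of $e$ onto $S^{-1}L$. This is the Newton decrement of the dual barrier, and it vanishes at the analytic center.

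**Proposition 3.8.** *Under the assumptions of Corollary 3.4, there is a $\mu_*>0$, depending on the problem, with the following property. Every polygonal curve in $\mathcal N$ from a point with $\nu\le1$ to a point with $\mu\le\mu_*$ has at least $\log_{15}(\sqrt m/3)$ segments.*

*Proof.* Consider a segment from $(x,s)$ to $(\bar x,\bar s)$, with values $\mu,\nu$ and $\bar\mu,\bar\nu$ at its ends. The normalized gap is affine along the segment. Since both ends and the midpoint lie in $\mathcal N$,

$$\|x\bar s+\bar xs-(\mu+\bar\mu)e\|\le\tfrac32(\mu+\bar\mu).\tag{11}$$

First let $\bar\mu\ge\mu/2$. By (11), $\bar s_i/s_i\le5(\mu+\bar\mu)/\mu\le15\bar\mu/\mu$ for every $i$. For $h\in L$ we have $\bar x^Th=x^Th$, and hence

$$e^T(h/\bar s)\le\tfrac12\|h/\bar s\|+\frac{\mu}{\bar\mu}\big(\nu+\tfrac12\big)\|h/s\|\le(15\nu+8)\|h/\bar s\|.$$

Thus $\bar\nu\le15\nu+8$.

Now let $\bar\mu<\mu/2$, and put $v=(s-\bar s)/s\in S^{-1}L$. By (11),

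$$\|xsv+s(x-\bar x)-(\mu-\bar\mu)e\|\le4\mu.$$

Since $s(x-\bar x)$ is orthogonal to $v$, taking the inner product with $v$ gives $\|v\|\le2\nu+8$. Furthermore,

$$(\mu-\bar\mu)e-\bar s(x-\bar x)=xsv+(\mu e-xs)-(\bar\mu e-\bar x\bar s).$$

Projection onto $\bar S^{-1}L$ annihilates $\bar s(x-\bar x)$, so $\bar\nu\le3\|v\|+\frac32\le6\nu+26$.

In both cases $\bar\nu+2\le15(\nu+2)$. After $N$ segments we therefore have $\nu+2\le3\cdot15^N$. It remains to show that $\liminf\nu\ge\sqrt m$ as $\mu\to0$ in $\mathcal N$.

In this limit $s$ converges to the unique optimal slack $s^*$, which vanishes exactly on $B$. Hence $v^*=(s-s^*)/s\in S^{-1}L$ converges to $e_B$, and

$$\nu\ge \frac{e^Tv^*}{\|v^*\|}\to\sqrt{|B|}\ge\sqrt m.\qquad\square$$

## 4 Conclusions and further remarks

The constant gain in the Klee–Walkup construction of [8] is an instance of a general fact. When $k$ slacks change between being asymptotically constant and being asymptotically proportional to $\mu$, the central path acquires at least $\tau_k$ of Sonnevend curvature. Without such a change there is no positive bound: if $c=0$, then $s(\mu)=\mu s(1)$ and the curvature vanishes.

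Mut and Terlaky suggest that the hardest problems occur at $n=2m$. Theorem 3.7 shows that this size is extremal at the easy end. For even $n$, among matrices with $n$ nontrivial columns, the minimum of $\Lambda$ is attained only when $m=n/2$.

Corollary 3.4 has no counterpart for the geometric curvature of $y(\mu)$, since the extremal path in the simplex is a line segment.

Two questions remain open. We do not know the infimum of $\lambda(\mathcal P)$ over $m$-dimensional polytopes with $n$ facets when $n$ is much larger than $m$. We also do not know whether the infimum of $\Lambda(m,2m,A)$ over matrices in general position grows faster than linearly in $m$.
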